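# Instance-Optimal Grouped Attention via Joint Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Query heads that share a KV head also share its values, so sparse attention pays for the distinct values that the whole group reads. Perturbed retrieval is worst-case optimal for one head, and it serves a group by sharing the perturbations and taking the union of the samples. We ask how many values a *given* group needs, compared with every algorithm, including those that read adaptively and estimate nonlinearly. Sharing perturbations is not enough. With $G$ heads and unbiased estimators it loses a factor of up to $(1+\sqrt G)/2$, and any rule under which heads choose separately can lose $\Omega(G)$. Choosing the inclusion probabilities jointly is enough. When each head has its own target, one pass over the heads reads a constant multiple of the optimum on every group, with error arbitrarily close to the target. When the target applies after the output projection, a convex program is optimal up to constants in reads and error. When many projected outputs must be served at once, adaptive reading helps: at a budget of $O(m)$ values, its largest possible advantage in error is $\Theta(\log m/\log\log m)$.

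## 1 Introduction

In grouped-query attention (GQA), $G$ query heads attend to one set of keys and values. A value fetched for one head is free for the others. The cost of a sparse method therefore depends on how the heads' attention distributions overlap, and on how well the method uses that overlap.

Li (2026) adds an $\mathrm{Exp}(1)$ perturbation to each score and retrieves the keys above a threshold. This samples keys in proportion to their weights, and $\Theta(\varepsilon^{-2}\log(1/\delta))$ values are necessary and sufficient for one head in the worst case. The heads of a group share their perturbations, and each chooses its own threshold. The lower bound, which uses one head and identical keys, does not say whether the resulting union is as small as it could be.

We ask how many values a given group must read. The competitor knows all attention weights, may choose each read after seeing earlier values, and may combine the values in any way. Against it we set a simple class of methods: keep the shared perturbations, choose one inclusion probability per token for the whole group, and output a linear function of the sample.

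Table 1 gives the answer. The class is optimal on every instance when targets are set per head, and also when one target is set on the projected output of the group. For many projected outputs it can lose a slowly growing factor, which we determine up to constants. None of these ratios depends on the context length, the dimension or the number of heads. Sections 3–4 give the model and the methods, and Section 5 gives the guarantees.

**Table 1.** Joint sampling against any adaptive algorithm that reads $m$ values.

| Target | Ratio of values read | Ratio of errors |
|---|---|---|
| Each head (Theorem 1) | $O(\eta^{-3}\log(1/\eta))$ | $1+7\eta$ |
| One projected output (Theorem 2) | $O(1)$ | $O(1)$ |
| Many projected outputs (Theorem 3) | $O(1)$ | $\Theta(\log m/\log\log m)$ at worst |

## 2 Related Work

**Sampled attention and groups.** Lee et al. (2026), Zharkov et al. (2026) and Li (2026) estimate attention from sampled or retrieved tokens. For groups, Huang et al. (2026) select one set by summing normalized head scores, and Inbasekaran (2026) measures the overhead of a union of top-$k$ sets. Chen et al. (2026) sample a token by the largest weight that any admissible query gives it. We know of no earlier comparison with the best adaptive algorithm on each group.

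**One sample for several objectives.** Sharing random numbers across samples goes back to Brewer et al. (1972), and Cohen (2015) studies the resulting maximum of inclusion probabilities. Minimizing sample size under several variance constraints is classical in surveys (Bethel, 1989), where the estimator is fixed in advance. Our per-head rule combines truncated importance weights (Ionides, 2008) with a continuous update in the style of online covering (Buchbinder and Naor, 2009). On well-covered tokens it accumulates squares, as AdaGrad does (Duchi et al., 2011).

**Theory.** For a fixed Gaussian observation scheme, affine estimators are nearly minimax for a linear functional (Donoho, 1994). Linear estimators are minimax up to logarithmic factors for vector targets on a class of sets that includes products of balls (Juditsky and Nemirovski, 2018). Chen, Valiant and Valiant (2020) use a semidefinite program to compete with the best estimator that is linear in the values, for a given sampling distribution. We also optimize the sampling, and we compete with adaptive, nonlinear algorithms. Adaptivity gives essentially no gain under Gaussian priors (Traub et al., 1988), but Heinrich (2024) found polynomial gains for randomized computation of vector-valued means of inputs bounded in $L_p$, $p<\infty$. Theorems 2 and 3 settle the gain when each value is bounded separately and the error is Euclidean.

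## 3 Problem Setup

**A group of heads.** The cache holds values $v_1,\dots,v_n\in\mathbb R^d$. Head $g$ has a probability vector $a_g$ and the output $o_g=\sum_i a_{gi}v_i$. As in Li's lower bound, the weights are known and only values are charged. Bounds $r_i\ge\|v_i\|$ are also known, and we write $v_i=r_i\bar v_i$ with $\|\bar v_i\|\le1$.

**Algorithms.** An algorithm reads values one at a time, adaptively and with internal randomness. Its *cost* is the largest expected number of distinct values it reads on an admissible input. It is *nonadaptive* if its random read set does not depend on the values.

**Targets per head.** Fix tolerances $\varepsilon_g>0$ and $\delta\le1/8$, and put $L=\ln(2/\delta)$. An algorithm is *valid* if $\Pr[\|\hat o_g-o_g\|>\varepsilon_g]\le\delta$ for every head and input. We write $\mathrm{OPT}$ for the infimum of the costs of valid algorithms. If the cache stores $r_i=\|v_i\|$, Li's value scale $M_g^2=\sum_i a_{gi}r_i^2$ is known, and we can take $\varepsilon_g=\varepsilon M_g$.

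**Targets after the projection.** With output matrices $W_g$, the group adds
$$\sum_gW_go_g=\sum_iT_i\bar v_i=:T\bar v,\qquad T_i=r_i\sum_ga_{gi}W_g,$$
to the residual stream. We call any block matrix $T=(T_1,\dots,T_n)$ a *readout*. An algorithm has *error* $\varepsilon$ on a finite family of readouts if it estimates each $T\bar v$ with mean squared error at most $\varepsilon^2$ on every input. Families arise when several query positions use one cache.

## 4 Method

### 4.1 One sample for the group

Token $i$ carries one perturbation $E_i\sim\mathrm{Exp}(1)$, independent of the input and of the other perturbations. Given probabilities $p$, we read
$$S(p)=\{i:\ \ln p_i+E_i\ge0\}.$$
Tokens enter independently with probabilities $p_i$, and raising $p$ only enlarges the sample. Li's union is the case where $p_i$ is the maximum of the heads' own probabilities.

### 4.2 One pass over the heads

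Let $u_{gi}=a_{gi}r_i/\varepsilon_g$. The *deficit* of head $g$ is
$$H_g(p)=\sum_if(u_{gi},p_i),\qquad f(u,p)=\begin{cases}u\min(1,Lu/p),&p<1,\\0,&p=1,\end{cases}$$
with $f(u,0)=u$. A token contributes its possible bias when it is rarely sampled, and its scaled variance otherwise. Fix $\eta\in(0,1/8]$, start from $p=0$, and process the heads in any order.

1. **Raise.** While $H_g(p)>1+5\eta$, increase every $p_i$ at rate $f(u_{gi},p_i)$.
2. **Read.** Put $p_i'=\min(1,p_i/\eta)$, and read the new values in $S(p')$.
3. **Estimate.** Put $b_i=u_{gi}$ if $p_i'=1$, and $b_i=\min(u_{gi},p_i/L)$ otherwise. Output $\hat o_g=\varepsilon_g\sum_{i\in S(p')}b_i\bar v_i/p_i'$.

Step 1 has a closed form. The probability $p_i$ grows linearly until it reaches $Lu_{gi}$, after which $p_i^2$ grows linearly, and it stops at 1. Only the stopping time requires a search. For the first head, the result is threshold sampling in proportion to $a_{gi}r_i$.

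### 4.3 Plans for a readout

A *plan* consists of probabilities $p$ and matrices $B_i$. It costs $\sum_ip_i$ and outputs $\sum_{i\in S(p)}B_i\bar v_i/p_i$. Splitting into bias and variance bounds its mean squared error by its *risk*
$$\|T-B\|_*^2+\sum_{i:\,p_i<1}\frac{\|B_i\|^2}{p_i},\qquad \|M\|_*=\sup_{\|\bar v_i\|\le1}\|M\bar v\|.$$
Here $\|B_i\|$ is the operator norm, and $0/0=0$.

To find a plan, let $\mathcal C$ be the set of positive semidefinite $nd\times nd$ matrices $\Sigma$ whose diagonal blocks satisfy $\operatorname{tr}\Sigma_{ii}\le1$. Write $\|M\|_\Sigma^2=\operatorname{tr}M\Sigma M^\top$ and $\|M_i\|_i^2=\operatorname{tr}M_i\Sigma_{ii}M_i^\top$, and let $(1-p)T$ have blocks $(1-p_i)T_i$. For a budget $b$, we solve
$$\inf_{C,\ p\in(0,1]^n,\ \sum p_i\le b}\ \max_{\Sigma\in\mathcal C}F_T(p,C;\Sigma),\qquad F_T=\|(1-p)T-C\|_\Sigma^2+\sum_i\frac{\|C_i\|_i^2}{p_i}.\tag{1}$$
The function $F_T$ is convex in $(p,C)$ and linear in $\Sigma$. We round a point $(p,C)$ by sampling with probabilities $\min(1,2p_i)$, with $B_i=T_i$ if $p_i\ge1/2$ and $B_i=C_i/(1-p_i)$ otherwise.

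## 5 Theory

Appendix A contains all proofs. The first two lemmas show that a small deficit is both sufficient and necessary.

**Lemma 1 (The deficit is a certificate).** *For any $p$, steps 2–3 give $\|\hat o_g-o_g\|\le(H_g(p)+\frac76\eta)\,\varepsilon_g$ with probability at least $1-\delta$.*

**Lemma 2 (Valid algorithms have small deficits).** *Suppose that a valid algorithm reads token $i$ with probability $\pi_i$ when the values are $\pm r_ie_1$ with independent uniform signs. Then there is $p^*$ with $p_i^*=O(\eta^{-1}\log(1/\eta))\,\pi_i$ and $H_g(p^*)\le1+4\eta$ for every head.*

**Theorem 1 (Instance optimality per head).** *For every group, the method of Section 4.2 gives each head error at most $(1+7\eta)\varepsilon_g$ with probability at least $1-\delta$. Its cost is $O(\eta^{-3}\log(1/\eta))\cdot\mathrm{OPT}$.*

The method never looks at later heads, so the bound holds for every prefix of the heads. The hard inputs have $\|v_i\|=r_i$, so it also holds against algorithms that are told the exact norms. For $G=1$ it replaces Li's worst-case bounds by a bound for each attention distribution.

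We next measure what is lost by sharing only the perturbations. With unit values and small inclusion probabilities, the Horvitz–Thompson variance of head $g$ is $\sum_ia_{gi}^2/p_i$ to leading order. If every head reaches variance $\varepsilon^2$ with its own sample, the union costs $S_\infty/\varepsilon^2$. The best joint probabilities cost $S_2/\varepsilon^2$. Here
$$S_\infty=\sum_i\max_ga_{gi},\qquad S_2=\min_{\mu}\max_g\sum_i\frac{a_{gi}^2}{\mu_i},$$
and $\mu$ ranges over probability vectors. More generally, call a rule *separate* if each head's reads and output depend only on its own weights, the values it reads, and a shared seed.

**Proposition 1 (The price of choosing separately).** *(a) Every group has $S_\infty\le\frac{1+\sqrt G}2S_2$, and for each $G$ some group attains equality. (b) Let $r_i=1$ and $\varepsilon\le1/4$. For every separate rule that is valid at tolerance $2\varepsilon$, there is a group on which it costs $\Omega(GL)$, while $\mathrm{OPT}=O(L)$ at tolerance $\varepsilon$.*

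The factor in (a) is 1.5 and about 1.8 for the group sizes 4 and 7 in Li's experiments. It is about 6.2 for 128 heads.

After the projection, errors of different heads can cancel or spread over many directions. The hard inputs are then no longer small perturbations of one reference distribution, and an adaptive algorithm can learn from them where to read. The next lemma bounds what it gains.

**Lemma 3 (Adaptive reads yield independent probabilities).** *Suppose that an algorithm of cost at most $m\ge1$ has error 1 on a family of readouts. For every positive definite $\Sigma\in\mathcal C$, there is $p\in(0,1]^n$ with $\sum_ip_i\le13m$ such that $\min_CF_T(p,C;\Sigma)\le1764$ for every $T$ in the family.*

**Theorem 2 (Instance optimality after the projection).** *If an algorithm of cost at most $m\ge1$ has error $\varepsilon>0$ on a readout $T$, then program (1) with budget $13m$ has value at most $1764\varepsilon^2$. Rounding gives a plan of cost at most $26m$ and error $104\varepsilon$.*

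Adaptive reads, correlated sampling and nonlinear estimation together thus gain only constants, for any linear map from a product of balls to a Euclidean space. For a family of readouts this is false. The probabilities in Lemma 3 depend on $\Sigma$, and different readouts have different worst cases.

**Theorem 3 (The value of adaptivity for many outputs).** *(a) If an algorithm of cost at most $m\ge16$ has error $\varepsilon>0$ on a finite family, then there are plans with a common $p$, of cost $O(m)$, that have error $O(\varepsilon\log m/\log\log m)$ on the family.*

*(b) For all integers $h\ge2$ and $K\ge8$, there is a family on which an adaptive algorithm of cost at most $m=9hK^{h-1}$ has error 3, while no nonadaptive algorithm of cost at most $K^h/2$ has error below $h/\sqrt2$.*

Fix an integer $A\ge1$ and take $K=18Ah$. Then $K^h/2=Am$ and $h\sim\ln m/\ln\ln m$, so (a) is tight. If instead $h$ is a large constant and $K$ grows, coming within a fixed factor of the adaptive error takes $\Omega(m^{1+1/(h-1)})$ nonadaptive reads.

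## 6 Limitations and Discussion

**What is optimized.** Our bounds are optimal for each set of weights, in the worst case over values. A certificate that estimates the spread of the values, as Li's does, can read fewer on favorable inputs. Each head or readout has its own guarantee, and covering all heads at once takes a union bound.

**Keys and constants.** We do not charge for keys, although the key scan dominates the bytes in Li's kernel at long contexts. The constants in Theorems 1–3 are large, and we report no experiments. The family in Theorem 3(b) needs many heads and a large dimension, and we do not suggest that trained models contain it.

**Reuse across steps.** The input must be independent of the perturbations. This holds within a call that draws them afresh. It need not hold if one sample is extended across the steps of closed-loop generation.

## 7 Conclusion

A group of heads can keep one independent perturbation per token, provided that it chooses the inclusion probabilities jointly. This is optimal up to constants on every group, per head and after the output projection. Adaptive reading gains more only when many projected outputs share the reads, and then by at most order $\log m/\log\log m$ in error.

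## Impact Statement

This work is theoretical and uses no data. Its guarantees concern attention outputs and do not imply that a model's generated text is unchanged.

## References

- Arnold, B. and Groeneveld, R. (1979). Bounds on expectations of linear systematic statistics based on dependent samples. *Ann. Statist.*
- Bethel, J. (1989). Sample allocation in multivariate surveys. *Survey Methodology.*
- Brewer, K., Early, L. and Joyce, S. (1972). Selecting several samples from a single population. *Austral. J. Statist.*
- Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*
- Chen, J., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E. and Prokhorov, B. (2026). Attention under bounded key-query similarity. arXiv:2610.35020.
- Chen, J., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS.*
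- Cohen, E. (2015). Multi-objective weighted sampling. *HotWeb.*
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR.*
- Feige, U. (2009). On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli.*
- Heinrich, S. (2024). Randomized complexity of parametric integration and the role of adaption I. *J. Complexity.*
- Huang, Z. et al. (2026). CompKV. arXiv:2609.26300.
- Inbasekaran S (2026). Page-EntroKV. arXiv:2610.03135.
- Ionides, E. (2008). Truncated importance sampling. *J. Comput. Graph. Statist.*
- Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*
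- Lee, K. et al. (2026). Stochastic sparse attention for memory-bound inference. arXiv:2605.01910.
- Li, R. (2026). Certified sparse attention via perturbed retrieval. arXiv:2610.24991.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rietz, R. (1974). A proof of the Grothendieck inequality. *Israel J. Math.*
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
- Traub, J., Wasilkowski, G. and Woźniakowski, H. (1988). *Information-Based Complexity.*
- Zharkov, S., Singal, K., Padaki, A. and Andoni, A. (2026). Attention via black-box vector search. arXiv:2610.10135.

## A Proofs

### A.1 Tools

**(T1)** If independent centered vectors have norms at most $b$ and total variance at most $\sigma^2$, their sum has norm at most $\sqrt{2\sigma^2L}+\frac23bL$ with probability at least $1-2e^{-L}$ (Pinelis, 1994).

**(T2)** By data processing, $\mathrm{KL}(P\|P')\ge P(A)\ln(1/P'(A))-\ln2$ for every event $A$.

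**(T3)** For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and the supremum commute (Sion, 1958).

**(T4)** Multiplying the blocks of $M$ by scalars in $[-1,1]$ does not increase $\|M\|_*$. Also $\sum_i\|M_i\|^2\le\|M\|_*^2$, as one sees by giving top singular vectors independent random signs.

### A.2 Proof of Lemma 1

Write $u_i=u_{gi}$ and measure errors in units of $\varepsilon_g$. Tokens with $p_i'=1$ cause no error, so all sums below omit them. Both cases in the definition of $b_i$ give
$$(u_i-b_i)+Lb_i^2/p_i=f(u_i,p_i).$$
With $x=\sum_iLb_i^2/p_i$, the bias is therefore at most $H_g(p)-x$. The centered terms have norms at most $b_i/p_i'\le\eta/L$ and total variance at most $\eta x/L$. By (T1), with probability at least $1-\delta$ their sum has norm at most $\sqrt{2\eta x}+\frac23\eta\le x+\frac76\eta$. ∎

### A.3 Proof of Lemma 2

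*Amplification.* On values $\sigma_ir_ie_1$, head $g$ estimates $\sum_iu_{gi}\sigma_i$ within 1. For odd $R$, the median of $R$ independent runs fails with probability at most $(4\delta)^{R/2}\le e^{-RL/8}$, since $\delta\le1/8$. Choose $R=O(\log(1/\eta))$ so that this is at most $\delta'=\eta^2e^{-L}/3$.

Let $P_0$ denote uniform signs, and let $\tilde\pi_i\le R\pi_i$ be the probability under $P_0$ that some run reads $i$. Put $p_i^*=\min(1,10\tilde\pi_i/\eta)$, and call $i$ *light* if $p_i^*<1$.

Fix a head and write $u_i=u_{gi}$. A light token has $u_i\le1$. Otherwise, whenever it is unread, one of its two signs causes an error above 1, and the failure probability exceeds $0.49$.

*A tilted input.* Suppose that $H=H_g(p^*)>1+4\eta$. Let $t=(1-\eta)(1+4\eta)/H<1-\eta$. Put $\theta_i=t\min(1,Lu_i/p_i^*)$ on light tokens with $u_i>0$, and $\theta_i=0$ elsewhere. Then
$$\sum_iu_i\theta_i=(1-\eta)(1+4\eta),\qquad\sum_ip_i^*\theta_i^2\le t^2LH\le1.4L.$$
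Under $P_\theta$, the signs are independent with means $\theta_i$. Reading token $i$ contributes divergence $-\frac12\ln(1-\theta_i^2)\le\theta_i^2/(2\eta)$. By the chain rule, the laws of the transcript, including the seed, satisfy
$$\mathrm{KL}(P_0\|P_\theta)\le\sum_i\frac{\tilde\pi_i\theta_i^2}{2\eta}\le0.07L.\tag{2}$$

*A likely event.* Let $Y$ and $\mu$ be the sums of $u_i\sigma_i$ and of $u_i\theta_i$ over unread tokens. Let $\hat Y$ be the output minus the contribution of the read tokens. Markov's inequality shows that
$$\mu\ge(1-\eta)^2(1+4\eta)\ge1+\eta$$
with $P_0$-probability at least $9/10$. We may assume $P_0(\hat Y\le0)\ge1/2$, since otherwise the same argument applies with all signs reversed. The event $A=\{\hat Y\le0,\ \mu\ge1+\eta\}$ depends only on the transcript, and $P_0(A)\ge2/5$.

*The event is unlikely after tilting.* Condition on a transcript in $A$ under $P_\theta$. Generate each unread sign by forcing it to $+1$ with probability $\theta_i$, and drawing it uniformly otherwise. The sum of $u_i$ over forced tokens has mean $\mu$ and variance at most $\mu$. The rest of $Y$ is symmetric given the forced set. Cantelli's inequality then gives
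$$\Pr[Y>1]\ge\frac12\cdot\frac{(\mu-1)^2}{\mu+(\mu-1)^2}\ge\frac{\eta^2}3.$$
On $A$, the event $Y>1$ is a failure, so $P_\theta(A)\le3\delta'/\eta^2=e^{-L}$. By (T2) and $L\ge4\ln2$, the divergence is at least $0.4L-\ln2\ge0.15L$. This contradicts (2). ∎

### A.4 Proof of Theorem 1

Step 1 ends, because every $p_i$ with $u_{gi}>0$ would reach 1 in finite time. Lemma 1 then gives the error bound.

Take $p^*$ from Lemma 2 for any valid algorithm. During step 1, $\sum_ip_i$ grows at rate $H_g(p)>1+5\eta$. Since $f$ is nonincreasing in $p$, tokens with $p_i\ge p_i^*$ contribute at most $H_g(p^*)\le1+4\eta$ to this rate. At least a fraction $\eta/(1+5\eta)$ of all growth therefore occurs at tokens with $p_i<p_i^*$. Over all heads, such growth totals at most $\sum_ip_i^*$.

The samples are nested, so the cost is at most
$$\frac1\eta\sum_ip_i\le\frac{1+5\eta}{\eta^2}\sum_ip_i^*.$$
Lemma 2 bounds the last sum by $O(\eta^{-1}\log(1/\eta))$ times the cost of the algorithm. ∎

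### A.5 Proof of Proposition 1

*Part (a).* We bound the expected maximum as Arnold and Groeneveld (1979) do. Draw $i$ from an optimal $\mu$ and put $Z_g=a_{gi}/\mu_i-1$. Each $Z_g$ is centered, with variance at most $t=S_2-1$. By Cauchy–Schwarz, $Z_g-\frac1G\sum_{g'}Z_{g'}\le\sqrt{1-1/G}\,\|Z\|$. Taking the maximum and the expectation, and then using the AM–GM inequality,
$$S_\infty\le1+\sqrt{(G-1)t}\le1+\frac{(\sqrt G-1)+(\sqrt G+1)t}2=\frac{1+\sqrt G}2S_2.$$

For equality with $G\ge2$, take $G$ equal blocks of tokens. Head $g$ spreads mass $1/\sqrt G$ evenly over block $g$, and the remainder evenly over the other blocks. Then $S_\infty=\sqrt G$, and uniform $\mu$ gives $S_2\le2\sqrt G/(1+\sqrt G)$.

*Part (b).* Let $N\ge2L$ be a multiple of 8. Each head puts mass $1-4\varepsilon$ on a common sink, and $4\varepsilon/N$ on each of $N$ other tokens. Of these, $7N/8$ are common to all heads and $N/8$ are private. All positions are chosen uniformly at random.

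A joint algorithm reads the sink and ignores the private tokens, which have mass $\varepsilon/2$ per head. It estimates the mean of the common tokens within $1/7$ from $O(L)$ uniform draws, by (T1). Hence $\mathrm{OPT}=O(L)$.

For a separate rule, apply Lemma 2 to one head with $\eta=1/8$ and tolerance $2\varepsilon$. Its $N$ tokens have $u=2/N\le1/L$, so $f(u,p)\ge u-p/L$ for all $p$. A deficit of at most $3/2$ forces $\sum p_i^*\ge L/2$ over these tokens. Under uniform signs, the head therefore reads $\Omega(L)$ of them in expectation.

Given the head's weights and its whole run, its private tokens are a uniformly random eighth of the $N$. It thus reads $\Omega(L)$ private tokens in expectation. The private sets are disjoint, so some placement has cost $\Omega(GL)$. ∎

### A.6 Proof of Lemma 3

The proof combines a van Trees argument (Gill and Levit, 1995) with a Gaussian truncation of the kind used for Grothendieck's inequality (Rietz, 1974).

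*Bounded inputs.* Draw $\theta\sim N(0,\Sigma)$ and independent $\zeta_i\sim N(0,\Sigma_{ii})$, and put $x_i=\theta_i+\zeta_i$. Define $\Gamma_i$ by
$$\mathbb E\big[x_ix_i^\top\mathbb 1\{\|x_i\|^2\le18\}\big]=2\Gamma_i\Sigma_{ii}.$$
By symmetry, $\Gamma_i$ is diagonal in an eigenbasis of $\Sigma_{ii}$. A standardized coordinate $z$ of $x_i$ in this basis has $\mathbb E[z^2\|x_i\|^2]\le6$, so the diagonal entries lie in $[2/3,1]$. Put $y_i=\Gamma_i^{-1}x_i\mathbb 1\{\|x_i\|^2\le18\}$. Using $\mathbb E[\zeta_i\mid x_i]=x_i/2$, we get
$$\|y_i\|\le7,\qquad\mathbb E\,y_i\zeta_i^\top=\Sigma_{ii},\qquad\mathbb E\,y_iy_i^\top\preceq3\Sigma_{ii}.$$

Run the algorithm on $y/7$ and multiply its outputs by 7. For a fixed readout $T$, let $e$ be $Ty$ minus the estimate, so that $\mathbb E\|e\|^2\le49$. Let the algorithm also read everything with probability $1/(12n)$. If $X_i$ indicates that token $i$ is read, then $\pi_i=\mathbb EX_i>0$ and $\sum_i\pi_i\le13m/12$.

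Let $\mathcal F$ be generated by the seed, the read indices and their $x_i$. Each choice of an index depends only on the seed and earlier observations, so it contributes no factor to the likelihood. This has two consequences:

- Given $\mathcal F$, the vector $\theta$ is Gaussian with precision $\Sigma^{-1}+\operatorname{diag}(X_i\Sigma_{ii}^{-1})$.
- Given $\mathcal F$ and $\theta$, the unread $\zeta_i$ are independent with their original laws.

Put $J_i=\mathbb E[y_i\zeta_i^\top\mid\theta]\,\Sigma_{ii}^{-1}$. This is the Jacobian of $\mathbb E[y_i\mid\theta]$ in $\theta_i$, and $\mathbb EJ_i=I$. Define $Q_i=T_i\,\mathbb E[(1-X_i)J_i]$.

*Error from unread noise.* Given $\theta$, the projection of $T_iy_i$ onto linear functions of $\zeta_i$ is $T_iJ_i\zeta_i$. Its conditional variance is therefore at least $\|T_iJ_i\|_i^2$. Conditioning on $\mathcal F$ and $\theta$, and then applying Jensen's inequality,
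$$49\ge\sum_i\mathbb E\big[(1-X_i)\|T_iJ_i\|_i^2\big]\ge\sum_i\|Q_i\|_i^2.\tag{3}$$
Cauchy–Schwarz and the same projection give
$$\|T_i-Q_i\|_i^2=\|\mathbb E[X_iT_iJ_i]\|_i^2\le\pi_i\,\mathbb E\|T_iy_i\|^2\le3\pi_i\|T_i\|_i^2.\tag{4}$$

*Error from the hidden mean.* Let $Z$ be the gradient of the log posterior density of $\theta$ given $\mathcal F$, evaluated at $\theta$. With $N=\operatorname{diag}(\Sigma_{ii}/\pi_i)$, we have $\mathbb E[Z\mid\mathcal F]=0$ and $\mathbb EZZ^\top=\Lambda:=\Sigma^{-1}+N^{-1}$.

The Jacobian of $\mathbb E[e\mid\mathcal F,\theta]$ in $\theta$ has blocks $(1-X_i)T_iJ_i$. Gaussian integration by parts therefore gives $\mathbb E[eZ^\top]=-Q$. Projecting $e$ onto linear functions of $Z$ shows that $\operatorname{tr}Q\Lambda^{-1}Q^\top\le49$.

Put $C=Q\Lambda^{-1}N^{-1}$, so that $Q-C=Q\Lambda^{-1}\Sigma^{-1}$. Then
$$\|Q-C\|_\Sigma^2+\sum_i\frac{\|C_i\|_i^2}{\pi_i}=\operatorname{tr}Q\Lambda^{-1}Q^\top\le49.\tag{5}$$

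*The probabilities.* Let $p_i=\pi_i$ if $\pi_i\le1/12$, and $p_i=1$ otherwise. Then $\sum_ip_i\le13m$, and $p$ does not depend on $T$. Put $D_i=(1-p_i)T_i-Q_i$.

If $p_i=1$, then $\|D_i\|_i=\|Q_i\|_i$. Otherwise, (4) gives $\|T_i\|_i\le2\|Q_i\|_i$ and
$$\|D_i\|_i^2/p_i\le(\sqrt3+\sqrt{p_i})^2\|T_i\|_i^2\le17\|Q_i\|_i^2.$$
Since $(1-p)T-(C+D)=Q-C$, inequalities (3) and (5) give
$$F_T(p,C+D;\Sigma)\le2\cdot49+2\cdot17\cdot49=1764.\qquad∎$$

### A.7 Proof of Theorem 2

*The program.* Rescale so that $\varepsilon=1$. For any $\Sigma\in\mathcal C$, apply Lemma 3 to $(1-s)\Sigma+sI/d$. As $F_T$ is linear and nonnegative on $\mathcal C$, letting $s\to0$ gives $\inf_{p,C}F_T(p,C;\Sigma)\le1764$ within budget $13m$. By (T3), program (1) has value at most 1764.

*Rounding.* Suppose that $\max_\Sigma F_T(p,C;\Sigma)\le\Phi$. Choosing $\Sigma=\bar v\bar v^\top$ for suitable $\bar v$ shows both
$$\|(1-p)T-C\|_*^2\le\Phi\qquad\text{and}\qquad\sum_i\|C_i\|^2/p_i\le\Phi.$$
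By (T4), the rounded plan has $\|T-B\|_*^2\le4\Phi$. The second term of its risk is at most $2\Phi$. It therefore has risk at most $6\Phi$ and cost at most $2\sum_ip_i$. Take $\Phi=1800$ and note that $10800<104^2$. ∎

### A.8 Proof of Theorem 3(a)

Rescale so that $\varepsilon=1$, and put $\rho=10800$. For a set $U$ of tokens, let $T_U$ keep only the blocks in $U$. Let $c_T(U)$ and $c'_T(U)$ be the infimum costs of plans for $T_U$ with risk at most $\rho$ and $16\rho$, respectively.

*Disjoint sets add.* We claim that for disjoint sets $U_t$ and any readouts $T^t$ in the family,
$$\sum_tc_{T^t}(U_t)\le26m.\tag{6}$$
Discard sets of zero cost, and choose $0<b_t<c_{T^t}(U_t)/2$. By the rounding in A.7, program (1) for $T^t$ on $U_t$ has value at least 1800 at budget $b_t$. By (T3) and mixing with $I/d$, there is a positive definite $\Sigma_t$ on $U_t$ for which $F>1764$ at every point within that budget.

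Apply Lemma 3 to the block-diagonal matrix with blocks $\Sigma_t$, and $I/d$ on each remaining token. Each $F_{T^t}$ splits into nonnegative terms, one per block. The resulting $p$ must therefore satisfy $\sum_{i\in U_t}p_i>b_t$ for every $t$. Summing proves (6).

*Averaging plans.* Let $V\subseteq U$ be a random set that contains each token of $U$ with probability at least $1/2$. We claim that
$$c'_T(U)\le4\,\mathbb E\,c_T(V).\tag{7}$$
For each $V$, choose a plan $(p^V,B^V)$ for $T_V$, zero outside $V$, with risk at most $\rho$ and cost arbitrarily close to $c_T(V)$. Put $p_i=\min(1,4\mathbb Ep_i^V)$.

If $p_i=1$, put $B_i=T_i$. Otherwise, the indicator $I_i=\mathbb 1\{i\in V,\ p_i^V<1\}$ has mean at least $1/4$, and we put $B_i=\mathbb E[I_iB_i^V]/\mathbb EI_i$. Convexity with (T4), and Cauchy–Schwarz, give
$$\|T_U-B\|_*\le4\,\mathbb E\|T_V-B^V\|_*,\qquad\frac{\|B_i\|^2}{p_i}\le4\,\mathbb E\frac{I_i\|B_i^V\|^2}{p_i^V}\quad(p_i<1).$$
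The risk is thus at most $16\rho$, which proves (7).

*Prices.* We round a fractional packing, as in welfare maximization (Feige, 2009). Let weights $y_{T,U}\ge0$ on pairs with nonempty $U$ satisfy $\sum_{T,\,U\ni i}y_{T,U}\le1$ for every $i$. Select each pair independently with probability $y_{T,U}/2$, and delete every token that belongs to two selected pairs.

The remaining sets are disjoint. Given that a pair is selected, each of its tokens remains with probability at least $1/2$. By (6) and (7),
$$\sum_{T,U} y_{T,U}\,c'_T(U)\le8\cdot26m.$$
Linear programming duality now gives prices $\lambda_i\ge0$ of total at most $208m$ such that $\lambda(U):=\sum_{i\in U}\lambda_i\ge c'_T(U)$ for all $T$ and $U$. Add $1/n$ to every price. The total is at most $209m$, and

> (P) every $T_U$ has a plan of cost at most $\lambda(U)$ and risk at most $16\rho$.

By (T4), we may assume that these plans have $B_i=T_i$ wherever they sample with probability 1.

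The common probabilities are $p_i=\min(1,2\lambda_i)$. Tokens outside $U_0=\{i:\lambda_i<1/2\}$ are read exactly. It remains to choose $B$ on $U_0$ for each readout $T$.

*Total squared norm.* For $U\subseteq U_0$, take a plan $(q,B)$ from (P) and let $U'=\{i\in U:q_i=1\}$. Then $\lambda(U')\le|U'|/2\le\lambda(U)/2$, and $U'$ is empty if $\lambda(U)<1$. By (T4),
$$\sum_{i\in U\setminus U'}\|T_i\|^2\le2\|T_U-B\|_*^2+2\sum_{i\in U\setminus U'}\|B_i\|^2\le32\rho.$$
Repeating with $U'$ in place of $U$ ends after $O(\log m)$ rounds. Hence
$$\sum_{i\in U_0}\|T_i\|^2=O(\log m).\tag{8}$$

*Peeling.* Let $K=\sqrt{\ln m}$. Given $U_j$, take a plan $(q^j,B^j)$ from (P) and put $U_{j+1}=\{i\in U_j:q_i^j>K\lambda_i\}$. Then $\lambda(U_{j+1})\le\lambda(U_j)/K$, so $\lambda(U_J)<1$ for some $J=O(\log m/\log\log m)$.

On $U_j\setminus U_{j+1}$, use the matrices $B_i^j$. By (T4), this piece has bias at most $4\sqrt\rho$. Its tokens have $p_i\ge q_i^j/K$. Those with $q_i^j<1$ therefore contribute at most $16K\rho$ to the second term of the risk, and each of the others contributes at most $K\|T_i\|^2$.

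On $U_J$, use $B_i=0$. The plan $(q^J,B^J)$ from (P) has cost below 1, so Cauchy–Schwarz gives $\sum_i\|B_i^J\|\le4\sqrt\rho$. Hence $\|T_{U_J}\|_*\le8\sqrt\rho$.

Adding the pieces and using (8), the risk is at most
$$16\rho(J+2)^2+16\rho KJ+O(K\log m)=O\big((\log m/\log\log m)^2\big).\qquad∎$$

### A.9 Proof of Theorem 3(b)

*The family.* Take a complete $K$-ary tree with heights $0,\dots,h-1$. A node of height $l$ owns $K^{l+1}$ tokens. Each height then has $K^h$ tokens, and $n=hK^h$. Outputs lie in $\mathbb R^{K^h}$, and each node divides these coordinates into equal blocks, one for each of its tokens.

A value $\bar v_i$ has one component $v_{i,g}$ for each leaf $g$ at or below its node, and this component is a vector on the block of token $i$. Every value thus has dimension $K^{h-1}$. For a node $u$ of height $l$ on the path from the root to $g$, put
$$z_{u,g}=K^{-(l+1)/2}(v_{i,g})_{i\in u}\in\mathbb R^{K^h}.$$
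The readout of leaf $g$ is the sum of $z_{u,g}$ along its path. The energy $e_{u,g}=\|z_{u,g}\|^2$ is the average of $\|v_{i,g}\|^2$ over $i\in u$, so $\sum_ge_{u,g}\le1$.

One layer realizes this family with one head for each pair of a leaf and a token. At the query position of that leaf the head attends to its token, and at other positions it attends to an extra token with value zero.

*The adaptive algorithm.* At each node of height $l\ge1$, sample $K^l$ tokens with replacement and form the empirical energies $\hat e_{u,g}$. This takes at most $n/K$ reads. Whenever $\hat e_{u,g}>4^{-j}$ with $1\le j\le l$, mark the node $j$ steps below $u$ toward $g$. Read all marked nodes in full. For each leaf, output the sum of $z_{u,g}$ over the marked nodes on its path.

Since $\sum_g\hat e_{u,g}\le1$, node $u$ marks at most $4^j$ nodes at distance $j$. Together, its marks cost at most a fraction $\sum_{j\ge1}(4/K)^j\le8/K$ of its own size. The total cost is at most $9n/K=m$.

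Fix a leaf, and let $e_l$ and $\hat e_l$ be the energies on its path. If every node on the path is marked, the output is exact. Otherwise let $l_0$ be the lowest unmarked height. Then $\hat e_{l_0+j}\le4^{-j}$ for all $j\ge1$, so the error is at most
$$\sum_{l\ge l_0}\sqrt{e_l}\le2+\sum_{l\ge1}\big|\sqrt{e_l}-\sqrt{\hat e_l}\big|.$$
Terms with $e_l=0$ vanish. The others satisfy $\mathbb E(\sqrt{e_l}-\sqrt{\hat e_l})^2\le\operatorname{Var}(\hat e_l)/e_l\le K^{-l}$. By Minkowski's inequality, the root mean squared error is at most $2+\sum_{l\ge1}K^{-l/2}\le3$.

*Nonadaptive algorithms.* Choose a uniform leaf $g$ and uniform signs $\sigma\in\{\pm1\}^{K^h}$. For each token on the path of $g$, let $v_{i,g}$ be the restriction of $\sigma$ to its block, scaled to unit norm. Set all other components to zero. Every $z_{u,g}$ on the path equals $K^{-h/2}\sigma$, so the readout of $g$ is $hK^{-h/2}\sigma$.

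Choose a uniform coordinate $x$. At each height exactly one token carries $\sigma_x$. It is uniform among the $K^h$ tokens of that height, and independent of the read set. At cost at most $K^h/2$, the probability of reading any such token is therefore at most $1/2$.

If none is read, $\sigma_x$ remains uniform given the observations, and coordinate $x$ has mean squared error at least $h^2K^{-h}$. Summing over coordinates, the mean squared error is at least $h^2/2$ on average over $g$ and $\sigma$. It is therefore at least this large for some leaf and some input. ∎
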